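\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sym}{\mathrm{Sym}_0}

\title{Optimal Continual Release of the Second Moment\\ at No Additional Privacy Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \emph{Signed Joint Moment Estimation} (SJME), a differentially private method for the continual release of the first two moments of a stream in $\R^d$. As in the JME method of Kalinin, Upadhyay and Lampert, the second moment is unbiased and \emph{free}: it does not increase the noise in the first moment. SJME lowers the factor $2d^2$ in JME's squared error to an explicit $\kappa_d=d^2+d-2+O(1/d)$, which we prove optimal for every workload in the high-privacy limit. At low privacy, it can beat both JME and post-processing by a factor polynomial in $d$. In particular, post-processing is not optimal there, which answers a question of those authors. For prefix sums, we determine the optimal error of unbiased free mechanisms up to a universal constant, for every dimension, stream length and privacy level. The lower bounds are under concentrated differential privacy.
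\end{abstract}

\section{Introduction}

Streaming regression, covariance tracking and adaptive optimization all maintain weighted sums of vectors $x_i\in\R^d$ and of their outer products $x_ix_i^\top$. If the vectors are sensitive and the sums are published after every step, one needs differential privacy (DP) under \emph{continual release}~\cite{dnpr,css}. For the first moment, the standard solution is the Gaussian matrix mechanism~\cite{li}.

Kalinin, Upadhyay and Lampert~\cite{jme} showed that the second moment can be added to this mechanism \emph{for free}, with no change to its noise or to its privacy guarantee. By their main theorem, \emph{Joint Moment Estimation} (JME) has squared error $2d^2\sigma^2$ times the cost of a matrix factorization, where $\sigma$ is the noise level of the first moment. Another free method is \emph{post-processing} (PP), which squares the noisy data and can be more accurate when $\sigma$ is small. They asked whether PP is optimal in that regime.

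In this work, we improve on both methods and prove matching lower bounds. Our starting point is the parallelogram law
\[
\|x-y\|^2+\|x+y\|^2\le 4\qquad\text{for }\|x\|,\|y\|\le1 .
\]
When a record changes from $x$ to $y$, the first moment spends $\|x-y\|^2$ of a budget of $4$. A second linear release, in which each record is multiplied by a secret random sign, can be charged $\|x+y\|^2$. It is therefore free, and the signs disappear when it is squared. The resulting method, \emph{Signed Joint Moment Estimation} (SJME), gives the following results.

\begin{itemize}
\item \textbf{The optimal constant.} For every workload and privacy level, $2d^2$ can be replaced by $\kappa_d=(d-1)(d+2)+O(1/d)$. No unbiased free mechanism has a smaller constant as $\sigma\to\infty$. For prefix sums of long streams and any fixed $\sigma$, no free mechanism, biased or not, goes below $(d-1)(d+2)$.
\item \textbf{The optimal rate.} For prefix sums of length $n$, the optimal squared error per step of an unbiased free mechanism is
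\[
\Theta\Big(d\sigma^2\min(n,d)\ln^2(e+n/d)+d^2\min(\sigma^2,\sigma^4)\ln^2(en)\Big).
\]
SJME attains this online up to one logarithmic factor. A variant attains it up to a constant if outputs may be delayed by $d\sigma^2$ steps.
\item \textbf{Post-processing is never optimal.} Its error can always be halved. For $n\approx\sqrt d$ and $\sigma^2=1/\sqrt d$, both JME and PP have error $\Omega(d^{3/2})$ per step, while SJME has error $O(d\ln^3 d)$.
\end{itemize}

The lower bounds come from the same identity. For $y=-x$ the first moment spends the whole budget, so whatever else is released must ignore the sign of a unit-norm record. This bounds the Fisher information of every free mechanism, however weak the privacy guarantee is.

\section{Background}\label{sec:background}

We use the setting of~\cite{jme} with $d\ge2$; earlier work is discussed in Section~\ref{sec:related}. A stream is a matrix $X\in\R^{n\times d}$ with rows $x_1,\dots,x_n$ of Euclidean norm at most $1$. (A norm bound $\zeta$ multiplies the squared errors of the two moments by $\zeta^2$ and $\zeta^4$.) Streams are neighbors if they differ in one row. Given lower triangular workloads $A_1,A_2\in\R^{n\times n}$, the targets are
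\[
Y_t=\sum_{i\le t}[A_1]_{ti}\,x_i,\qquad S_t=\sum_{i\le t}[A_2]_{ti}\,x_ix_i^\top .
\]
The \emph{error} of an estimate $\widetilde S$ is $\sup_X\E\|S-\widetilde S\|_\Fr^2=\sup_X\sum_t\E\|S_t-\widetilde S_t\|_\Fr^2$. The prefix-sum workload is denoted by $E_1$. We write $\|C\|_{1\to2}$ for the largest column norm of $C$, and
\[
\gamma(A)=\min\{\|B\|_\Fr:\ A=BC,\ \|C\|_{1\to2}\le1\}.
\]

Let $\sigma_{\epsilon,\delta}$ be the standard deviation that makes the Gaussian mechanism $(\epsilon,\delta)$-DP at sensitivity $1$, and put
\[
\sigma=2\sigma_{\epsilon,\delta},\qquad \rho=2/\sigma^2 .
\]
Gaussian noise of standard deviation $\sigma$ makes a query of sensitivity $2$ both $(\epsilon,\delta)$-DP and $\rho$-zero-concentrated DP ($\rho$-zCDP)~\cite{bs}. The latter means that the output densities $f,f'$ on any two neighbors satisfy
\begin{equation}\label{eq:zcdp}
\int f^{1+\lambda}(f')^{-\lambda}\le e^{\lambda(1+\lambda)\rho}\qquad\text{for all }\lambda>0 .
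\end{equation}
It implies $\KL(f\|f')\le\rho$. For the first moment, fix an invertible $C_1$ with $\|C_1\|_{1\to2}=1$. With $Z_1$ a standard Gaussian matrix, the matrix mechanism is
\begin{equation}\label{eq:first}
U=C_1X+\sigma Z_1,\qquad \widehat Y=A_1C_1^{-1}U .
\end{equation}
JME releases this $\widehat Y$ and, for a second matrix $C_2$, an unbiased estimate of $S$ with error~\cite[Theorem~3.3]{jme}
\begin{equation}\label{eq:jme}
2d^2\sigma^2\,\|C_2\|_{1\to2}^2\|A_2C_2^{-1}\|_\Fr^2\ \ge\ 2d^2\sigma^2\gamma(A_2)^2 .
\end{equation}

\begin{definition}
A mechanism $X\mapsto(U,\widetilde S)$ is \emph{free} if $U$ has the law~\eqref{eq:first} and the pair is $\rho$-zCDP. We let $\OPT(A_2)$ be the infimum of the error over free mechanisms with $\E\widetilde S=S$ for all $X$, and $\OPT_{\rm all}(A_2)$ the infimum over all free mechanisms.
\end{definition}

JME and PP are free. The definition also admits mechanisms that are non-Gaussian, depend on $U$, or read the whole stream in advance. \emph{All lower bounds on $\OPT$ and $\OPT_{\rm all}$ assume that every column of $C_1$ has norm $1$.} This holds for $C_1=I$. It also holds for every optimal $C_1$ when $A_1$ is invertible, because raising a diagonal entry of $C_1^\top C_1$ lowers $\|A_1C_1^{-1}\|_\Fr$. Our algorithms do not need the assumption.

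Finally, $\Sym$ is the space of traceless symmetric $d\times d$ matrices, $p=(d-1)(d+2)/2$ is its dimension, and $M^\circ$ is the orthogonal projection of $M$ onto it. We set
\begin{equation}\label{eq:kappa}
\nu=\frac{11+5\sqrt5}{8},\qquad \theta_d=d\nu-\frac{d-1}{2},\qquad \kappa_d=(d-1)(d+2)+\frac1{\theta_d}.
\end{equation}

\section{Signed Joint Moment Estimation (SJME)}

Algorithm~\ref{alg} splits the second-moment workload as
\begin{equation}\label{eq:split}
A_2=BC+GD,\qquad D_{ri}\ge0,\qquad \|Ce_i\|_2^2+\|De_i\|_1\le1,\qquad G_{tr}D_{ri}=0\ \text{ for } i>t .
\end{equation}
The inner dimensions are arbitrary, and either part may vanish. The part $BC$ is answered as in JME, except that the noise is symmetric and is smaller in the direction of the identity. Each row of $D$ is answered by squaring one noisy, randomly signed sum of records. Many records thus share one noise vector, whereas PP squares a separate noise vector for every record. The last condition in~\eqref{eq:split} makes the algorithm online. It also implies that $BC$ is lower triangular.

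\begin{algorithm}[t]
\caption{Signed Joint Moment Estimation (SJME)}\label{alg}
\begin{algorithmic}
\Require stream $x_1,\dots,x_n$; noise level $\sigma$; matrices $A_1,C_1$; a split $A_2=BC+GD$ as in~\eqref{eq:split}
\State draw a standard Gaussian $Z_1\in\R^{n\times d}$ \Comment{all draws are independent and secret}
\State for each row $r$ of $C$: draw standard Gaussians $W_r\in\Sym$, $g_r\in\R$; set $N_r\gets\sqrt2\,W_r+g_rI/\sqrt{d\theta_d}$
\State for each row $r$ of $D$: draw a standard Gaussian $z_r\in\R^d$; set $u_r\gets\sigma z_r$
\For{$t=1,\dots,n$}
\State for each $r$ with $D_{rt}>0$: draw a uniform sign $\xi_{rt}$; set $u_r\gets u_r+\xi_{rt}\sqrt{D_{rt}}\,x_t$
\State \textbf{yield} $\widehat Y_t=Y_t+\sigma[A_1C_1^{-1}Z_1]_{t,\cdot}$
\State \textbf{yield} $\widehat S_t=\sum_{i\le t}[BC]_{ti}\,x_ix_i^\top+\sigma\sum_rB_{tr}N_r+\sum_rG_{tr}(u_ru_r^\top-\sigma^2I)$
\EndFor
\end{algorithmic}
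\end{algorithm}

\paragraph{Properties of SJME.} The first three theorems hold for every split~\eqref{eq:split}. The last two compare SJME with all free mechanisms.

\begin{theorem}[Noise properties of SJME]\label{thm:noise}
For every stream, $\E\widehat Y=Y$ and $\E\widehat S=S$, and the two estimates are independent.
\end{theorem}

\begin{theorem}[Privacy of SJME]\label{thm:privacy}
The pair $(U,\widehat S)$, and hence the output of Algorithm~\ref{alg}, is $(\epsilon,\delta)$-DP and $\rho$-zCDP. In particular, SJME is free.
\end{theorem}

\begin{theorem}[Utility of SJME]\label{thm:utility}
As for JME, $\E\|Y-\widehat Y\|_\Fr^2=d\sigma^2\|A_1C_1^{-1}\|_\Fr^2$. The second moment satisfies
\[
\sup_X\E\|S-\widehat S\|_\Fr^2=\kappa_d\,\sigma^2\|B\|_\Fr^2+\sum_rv_r\|Ge_r\|_2^2,
\]
where
\begin{equation}\label{eq:vr}
v_r=2\sum_{i\ne j}D_{ri}D_{rj}+2(d+1)\sigma^2\sum_iD_{ri}+d(d+1)\sigma^4 .
\end{equation}
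In particular, $D=0$ gives~\eqref{eq:jme} with $\kappa_d$ in place of $2d^2$.
\end{theorem}

\begin{theorem}[Optimal constant]\label{thm:constant}\leavevmode
\begin{enumerate}
\item[(a)] As $\sigma\to\infty$, uniformly in $n$, $d$, $C_1$ and $A_2$,
\[
(1-o(1))\,\kappa_d\sigma^2\gamma(A_2)^2\le\OPT(A_2)\le\kappa_d\sigma^2\gamma(A_2)^2 .
\]
\item[(b)] For all fixed $\sigma$ and $d$, as $n\to\infty$,
\[
\big((d-1)(d+2)-o(1)\big)\frac{\sigma^2n\ln^2n}{\pi^2}\le\OPT_{\rm all}(E_1)\le\OPT(E_1)\le(\kappa_d+o(1))\frac{\sigma^2n\ln^2n}{\pi^2}.
\]
\end{enumerate}
SJME with $D=0$ attains both upper bounds.
\end{theorem}

\begin{theorem}[Optimal rate]\label{thm:rate}
Let $b=\min(n,\lceil d\sigma^2\rceil)$ and
\[
F_1=d\sigma^2\min(n,d)\ln^2(e+n/d),\qquad F_2=d^2\min(\sigma^2,\sigma^4)\ln^2(en).
\]
For all $n\ge1$, $d\ge2$ and $\sigma>0$, with universal constants,
\[
\OPT(E_1)=\Theta\big(n(F_1+F_2)\big).
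\]
With a suitable split, the squared error of SJME at each step is $O(F_2)$ if $\sigma\ge1$, and $O(F_1+d^2\sigma^4\ln^3(2b))$ if $\sigma<1$. In the second case, a variant that delays each output by fewer than $b$ steps has $\ln^2(2b)$ in place of $\ln^3(2b)$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:noise} and~\ref{thm:utility}]
The claims about $\widehat Y$ and independence are immediate. If $G_{tr}\neq0$, then at time $t$ the vector $u_r$ has its final value $w+\sigma z$, where $w=\sum_i\xi_{ri}\sqrt{D_{ri}}\,x_i$ and $z=z_r$. Thus
\begin{equation}\label{eq:expand}
u_ru_r^\top-\sigma^2I-\sum_iD_{ri}x_ix_i^\top
=\sum_{i<j}\xi_{ri}\xi_{rj}\sqrt{D_{ri}D_{rj}}\,(x_ix_j^\top+x_jx_i^\top)+\sigma(wz^\top+zw^\top)+\sigma^2(zz^\top-I).
\end{equation}
All summands on the right are centered and mutually uncorrelated. We have
\[
\|x_ix_j^\top+x_jx_i^\top\|_\Fr^2\le4,\qquad
\E\|wz^\top+zw^\top\|_\Fr^2=2(d+1)\sum_iD_{ri}\|x_i\|^2,\qquad
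\E\|zz^\top-I\|_\Fr^2=d(d+1).
\]
So~\eqref{eq:expand} has expected squared norm at most $v_r$, with equality when all $x_i$ are the same unit vector. Also $\E\|N_r\|_\Fr^2=2p+1/\theta_d=\kappa_d$. The errors of different rows of $C$ and $D$ are independent and centered, so their variances add.
\end{proof}

The privacy proof uses two lemmas. Up to a factor $-1/2$, the exponent of the density of $N_r$ is the quadratic form
\[
q(M)=\tfrac12\|M^\circ\|_\Fr^2+\tfrac{\theta_d}{d}(\tr M)^2=\tfrac12\|M\|_\Fr^2+(\nu-\tfrac12)(\tr M)^2
\]
on symmetric matrices.

\begin{lemma}[Joint sensitivity]\label{lem:sens}
If $\|x\|,\|y\|\le1$, then $\|x-y\|^2+q(xx^\top-yy^\top)\le4$.
\end{lemma}

\begin{proof}
Let $\alpha=\|x\|\ge\beta=\|y\|$, with $\alpha>0$, and let $c=\langle x,y\rangle$. The left side is
\[
\alpha^2+\beta^2-2c-c^2+\tfrac12(\alpha^4+\beta^4)+(\nu-\tfrac12)(\alpha^2-\beta^2)^2 .
\]
It decreases in $c\ge-1$, so it is at most its value $(\alpha+\beta)^2+\nu(\alpha^2-\beta^2)^2$ at $c=-\alpha\beta$. This is the one-dimensional problem of~\cite{jme}. With $\tau=\beta/\alpha$, the value is at most $(1+\tau)^2+\nu(1-\tau^2)^2$. This equals $4$ at $\tau=1$. For $0\le\tau<1$ it is at most $4$ exactly when
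\begin{equation}\label{eq:nu}
\nu\le\frac{3+\tau}{(1-\tau)(1+\tau)^2}.
\end{equation}
The derivative of the right side has the sign of $\tau^2+4\tau-1$. Its minimum is therefore at $\tau=\sqrt5-2$, where it equals $\nu$.
\end{proof}

\begin{lemma}[Signed releases are free]\label{lem:signs}
Let $\Gamma$ be a random matrix with $n$ columns, independent of the data and the noise, whose law is unchanged when any one column is negated. Suppose that $\|Ce_i\|^2+\|\Gamma e_i\|^2\le1$ always holds for all $i$. Let $Z$ be a further standard Gaussian matrix. If $\Gamma$ is kept secret, then the release of
\[
C_1X+\sigma Z_1,\qquad \Big(\sum_iC_{ri}x_ix_i^\top+\sigma N_r\Big)_r,\qquad \Gamma X+\sigma Z
\]
is $(\epsilon,\delta)$-DP and $\rho$-zCDP.
\end{lemma}

\begin{proof}
Let $X$ and $X'$ have $i$th rows $x$ and $y$ and agree elsewhere. Let $\Gamma'$ be $\Gamma$ with column $i$ negated. Since $\Gamma'$ has the law of $\Gamma$, we may run the mechanism on $X$ with $\Gamma$ and on $X'$ with $\Gamma'$. Then $\Gamma X-\Gamma'X'=\Gamma e_i(x+y)^\top$. Given $\Gamma$, the two outputs are Gaussians with a common covariance. In coordinates where this covariance is $\sigma^2I$, the squared distance between their means is
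\[
\|C_1e_i\|^2\|x-y\|^2+\|Ce_i\|^2q(xx^\top-yy^\top)+\|\Gamma e_i\|^2\|x+y\|^2 .
\]
This is at most $\|x-y\|^2+\max\{q(xx^\top-yy^\top),\|x+y\|^2\}\le4$, by Lemma~\ref{lem:sens} and the parallelogram law. So both privacy inequalities hold given $\Gamma$. They survive averaging over $\Gamma$, because the $(\epsilon,\delta)$ inequality is linear and the left side of~\eqref{eq:zcdp} is jointly convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Apply Lemma~\ref{lem:signs} with $\Gamma_{ri}=\xi_{ri}\sqrt{D_{ri}}$, for which $\|\Gamma e_i\|^2=\|De_i\|_1$. The pair $(U,\widehat S)$ is a function of that release.
\end{proof}

Theorems~\ref{thm:constant} and~\ref{thm:rate} are proved in Appendix~\ref{app:main}. The split behind Theorem~\ref{thm:rate} can be read off from~\eqref{eq:vr}. A signed sum of $k$ records has error of order $(k+d\sigma^2)^2$, so about $d\sigma^2$ records should share one noise vector. Each record then contributes $O(d\sigma^2)$. Beyond $d$ records, the part $BC$ is more accurate.

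\subsection{Comparison with alternative techniques}

\paragraph{JME and symmetric JME.} Symmetrizing JME's output already lowers $2d^2$ to $d(d+1)$. For a single release, the same constant follows from the joint sensitivity bound of Kulkarni et al.~\cite{kulkarni}. We have $\kappa_d<d(d+1)$ for all $d$; for $d=2$ the three constants are $8$, $6$ and $4.198\ldots$ For large $d$, symmetrization accounts for most of the gain in the constant, and Theorem~\ref{thm:constant} shows that this is unavoidable.

\paragraph{Post-processing (PP).} PP forms the outer products of the rows of $C_1^{-1}U$ and subtracts their bias. With $Q=C_1^{-1}C_1^{-\top}$ and $\circ$ the entrywise product, its error is~\cite[Lemma~3.8]{jme}
\begin{equation}\label{eq:pp}
\mathcal E_{\rm PP}=d(d+1)\sigma^4\tr\big(A_2^\top A_2(Q\circ Q)\big)+2(d+1)\sigma^2\sup_X\tr\big((A_2^\top A_2\circ Q)XX^\top\big).
\end{equation}

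\begin{theorem}[Signed releases vs.\ PP and JME]\label{thm:pp}\leavevmode
\begin{enumerate}
\item[(a)] For all $n,d,\sigma,C_1,A_2$, some online unbiased free mechanism has error at most $\mathcal E_{\rm PP}/2$.
\item[(b)] $\OPT(A_2)\ge(d-n)\sigma^2\|A_2\|_\Fr^2$. Hence $\OPT(A_2)=(\frac12-o(1))\mathcal E_{\rm PP}$ if $C_1=I$, $n/d\to0$ and $d\sigma^2\to0$.
\item[(c)] Let $A_2=E_1$, $n=\lceil\sqrt d\rceil$ and $\sigma^2=d^{-1/2}$. For all $C_1$ and $C_2$, the errors of JME, symmetric JME and PP are $\Omega(nd^{3/2})$. The error of SJME is $O(nd\ln^3d)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pp}.

\section{Applications}

We revisit the two applications of~\cite{jme}, with $C_1=I$ as in their analysis.

\paragraph{Private Gaussian density estimation.} Let $A_1=A_2$ be the running average, and estimate the covariance by $\widehat S_t-\widehat Y_t\widehat Y_t^\top+\sigma^2I/t$. The noise in $\widehat Y_t$ is $\mathcal N(0,\sigma^2I/t)$ and is independent of $\widehat S_t$. For $C=I$ and $D=0$, the moment identities after~\eqref{eq:expand} give the total error
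\[
(\kappa_d+2d+2)\,\sigma^2\sum_{t\le n}t^{-1}+d(d+1)\,\sigma^4\sum_{t\le n}t^{-2}.
\]
This is~\cite[Theorem~4.1]{jme} with $\kappa_d$ in place of $2d^2$.

\paragraph{Private Adam optimization.} Adam needs only the diagonal of $S_t$. With one record per step, average the debiased entrywise squares of $x_t+\sigma z_t$ and $\xi_tx_t+\sigma z_t'$, where $\xi_t$ is a secret sign. This is free by Lemma~\ref{lem:signs} and uses $O(d)$ memory. In coordinate $j$, each square has variance $4\sigma^2x_{tj}^2+2\sigma^4$. The error is therefore $(d\sigma^4+2\sigma^2)\|A_2\|_\Fr^2$. This is half the error of debiased PP, and it is below JME's $2d\sigma^2\|A_2\|_\Fr^2$ when $\sigma^2<2-2/d$; compare~\cite[Lemma~4.4]{jme}.

\section{Related works}\label{sec:related}

The closest work is~\cite{jme}, from which we take the problem, the idea of a free second moment and the constant $\nu$. Joint sensitivities of linear and quadratic statistics were computed earlier in~\cite{kulkarni}, and symmetric Gaussian noise is standard for covariance matrices~\cite{dttz}. Lebeda~\cite{lebeda} exploits unused sensitivity for counting queries. We use the binary tree mechanism~\cite{dnpr,css} and the square-root factorization, whose constant $1/\pi$ is known to be optimal among factorizations~\cite{fhu,huu}.

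Squaring a randomly signed sum goes back to Alon, Matias and Szegedy~\cite{ams}. Secret Gaussian sketches, with or without added noise, are used for private second moments in~\cite{bbds,sheffet,lev}, and noisy sign sketches are studied in~\cite{pt,dd}. What we add is that such a sketch costs nothing on top of the first moment, and that it yields the optimal rate.

For unbiased mechanisms, Nikolov and Tang~\cite{nt}, building on~\cite{enu}, show that Gaussian noise is optimal up to constants at high privacy, including for moment tensors. Lemma~\ref{lem:gram} is the reduction used in these works, and Theorem~\ref{thm:constant}(a) sharpens their $\chi^2$ argument to an exact constant for the joint problem. That argument degrades exponentially in $\rho$, so our other bounds need different tools. Lemma~\ref{lem:block} is a van Trees inequality~\cite{gl}. Fisher information and Stein identities appear in privacy lower bounds in~\cite{bco,ph}. Lemma~\ref{lem:level} is a spherical analogue of the level-$2$ inequality~\cite{od}. Tight lower bounds for scalar continual counting under $(\epsilon,\delta)$-DP were recently obtained in~\cite{bdl,hl}.

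On small datasets, biased estimators based on projection can be more accurate than unbiased ones~\cite{ntz,dly}; see~\cite{dnm} for optimal rates under pure DP. Such projections can also be applied to the output of SJME.

\section{Summary and Discussion}

We determined how accurately an unbiased second moment can be released for free: with the exact constant for every workload in the high-privacy limit, and up to a universal constant for prefix sums in all regimes. Secret signs give a polynomial improvement over the earlier methods. This improvement requires small $\sigma$, and by Lemma~\ref{lem:level} no unbiased free mechanism can beat $d^2\sigma^2\gamma(A_2)^2$ by more than a constant factor when $\sigma\ge1$.

Some gaps remain. Without delay, SJME has the optimal rate when $\sigma\ge1$, when $d\sigma^2\le1$, and (with $D=0$) when $n\ge d^2$. Elsewhere it may lose a factor $\ln(2b)$, and we do not know whether this is necessary. The two constants in Theorem~\ref{thm:constant}(b) differ by $1/\theta_d<0.2$. Finally, our lower bounds use zCDP and do not cover mechanisms that satisfy only a single $(\epsilon,\delta)$ guarantee.

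\begin{thebibliography}{99}\small
\bibitem{ams} N.~Alon, Y.~Matias, M.~Szegedy. The space complexity of approximating the frequency moments. \emph{STOC}, 1996.
\bibitem{bdl} K.~Bairaktari, M.~E.~Dahl, K.~G.~Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{bco} L.~P.~Barnes, W.-N.~Chen, A.~\"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
\bibitem{bl} Y.~Benyamini, J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}. AMS, 2000.
\bibitem{bbds} J.~Blocki, A.~Blum, A.~Datta, O.~Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. \emph{FOCS}, 2012.
\bibitem{bs} M.~Bun, T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{css} T.-H.~H.~Chan, E.~Shi, D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.
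\bibitem{dd} S.~Das, A.~Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365, 2025.
\bibitem{ds} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{dly} W.~Dong, Y.~Liang, K.~Yi. Differentially private covariance revisited. \emph{NeurIPS}, 2022.
\bibitem{dnm} T.~d'Orsi, G.~Novikov, W.~McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.
\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem{dttz} C.~Dwork, K.~Talwar, A.~Thakurta, L.~Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.
\bibitem{enu} A.~Edmonds, A.~Nikolov, J.~Ullman. The power of factorization mechanisms in local and central differential privacy. \emph{STOC}, 2020.
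\bibitem{fhu} H.~Fichtenberger, M.~Henzinger, J.~Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. \emph{ICML}, 2023.
\bibitem{gl} R.~Gill, B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{hl} C.~Harrison, E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem{huu} M.~Henzinger, J.~Upadhyay, S.~Upadhyay. Almost tight error bounds on differentially private continual counting. \emph{SODA}, 2023.
\bibitem{jme} N.~P.~Kalinin, J.~Upadhyay, C.~H.~Lampert. Continual release moment estimation with differential privacy. arXiv:2502.06597, 2025.
\bibitem{kulkarni} T.~Kulkarni, J.~J\"alk\"o, A.~Koskela, S.~Kaski, A.~Honkela. Differentially private Bayesian inference for generalized linear models. \emph{ICML}, 2021.
\bibitem{lm} B.~Laurent, P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 2000.
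\bibitem{lebeda} C.~J.~Lebeda. Better Gaussian mechanism using correlated noise. arXiv:2408.06853, 2024.
\bibitem{lev} O.~Lev, V.~Srinivasan, M.~Shenfeld, K.~Ligett, A.~Sekhari, A.~Wilson. The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.
\bibitem{li} C.~Li, G.~Miklau, M.~Hay, A.~McGregor, V.~Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. \emph{VLDB Journal}, 2015.
\bibitem{ntz} A.~Nikolov, K.~Talwar, L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.
\bibitem{nt} A.~Nikolov, H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pt} R.~Pagh, M.~Thorup. Improved utility analysis of private CountSketch. \emph{NeurIPS}, 2022.
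\bibitem{ph} V.~S.~Portella, N.~Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714, 2024.
\bibitem{sheffet} O.~Sheffet. Old techniques in differentially private linear regression. \emph{ALT}, 2019.
\end{thebibliography}

\appendix

\section{Proofs of the main theorems}\label{app:main}

\subsection{Upper bounds in Theorems~\ref{thm:constant} and~\ref{thm:rate}}

The $m\times m$ prefix-sum matrix is the square of the lower triangular Toeplitz matrix with entries $4^{-j}\binom{2j}{j}$, $j\ge0$. For $j\ge1$ these entries are at most $(\pi j)^{-1/2}$. So the rows and columns of the square root have squared norm at most
\[
\Lambda_m=1+(1+\ln m)/\pi .
\]
Rescaling gives a factorization $B_mC_m'$ of the prefix-sum matrix with $\|C_m'\|_{1\to2}\le1$, in which each row of $B_m$ has norm at most $\Lambda_m$. Theorem~\ref{thm:utility} with $D=0$ now gives the upper bounds of Theorem~\ref{thm:constant}, and the case $\sigma\ge1$ of Theorem~\ref{thm:rate}.

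Let $\sigma<1$ and $\bar n=\min(n,d)$. Then $b\le\bar n$ and $b-1<d\sigma^2$. In particular, $b<2d\sigma^2$ if $b\ge2$. Cut the stream into \emph{epochs} of length $d$ and each epoch into \emph{blocks} of length $b$. The last epoch, and the last block of each epoch, may be shorter. Put $L=\lceil\log_2b\rceil$. Every prefix is a disjoint union of full epochs, at most $\bar n/b$ full blocks, and an initial segment of a block, of length less than $b$. We give each of these three parts one third of the budget in~\eqref{eq:split}.

\emph{Epochs.} Let $C$ apply $C'_m/\sqrt3$ to the sums over the $m=\lfloor n/d\rfloor$ full epochs. This contributes at most $3\kappa_d\sigma^2\Lambda_m^2$ per step, and nothing if $n<d$. The contribution is $O(F_1)$.

For the other two parts, consider a row $\omega\mathbf 1_J$ of $D$ with $|J|\le b$ and $\omega\le1$, used with coefficient $1/\omega$ in $G$. By~\eqref{eq:vr} and $|J|-1<d\sigma^2$, it contributes
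\begin{equation}\label{eq:row}
O\big(d\sigma^2|J|/\omega+d^2\sigma^4/\omega^2\big).
\end{equation}

\emph{Blocks.} Give $D$ a row $\frac13\mathbf 1_J$ for each full block $J$. By~\eqref{eq:row}, these rows contribute $O(\bar nd\sigma^2+(\bar n/b)d^2\sigma^4)$ per step. Either $b\ge d\sigma^2$ or $b=n=\bar n$, so this is $O(F_1+d^2\sigma^4)$.

\emph{Initial segments.} These occur only if $b\ge2$. Give $D$ a row $\frac1{3L}\mathbf 1_J$ for each dyadic subinterval $J$ of a block with length in $\{1,2,\dots,2^{L-1}\}$. Each index lies in at most $L$ such intervals, and each initial segment is a disjoint union of at most $L$ of them. They contribute $O(d\sigma^2bL+d^2\sigma^4L^3)=O(d^2\sigma^4\ln^3(2b))$.

Every interval used at time $t$ ends by time $t$, so~\eqref{eq:split} holds. This proves the online bound.

\emph{The delayed variant.} Only the initial segments are treated differently, so let $b\ge2$. Draw one fresh sign $\xi_i$ per record. At the end of each block $J$, release
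\[
6^{-1/2}\sum_{i\in J}\xi_ix_i\qquad\text{and}\qquad 6^{-1/2}\,C'_{|J|}\,(\xi_ix_i)_{i\in J},
\]
with independent $\mathcal N(0,\sigma^2)$ noise in every entry. The squared column norms add up to at most $1/3$, so Lemma~\ref{lem:signs} still applies. For $t\in J$, linear post-processing gives
\[
u=\sum_{i\in J}\xi_ix_i+z,\qquad u'_t=\sum_{i\in J,\,i\le t}\xi_ix_i+z'_t .
\]
Here $z$ and $z_t'$ are independent centered Gaussians, with variances $6\sigma^2$ and at most $6\sigma^2\Lambda_b^2$ per coordinate. Hence $u(u_t')^\top$ is an unbiased estimate of $\sum_{i\in J,\,i\le t}x_ix_i^\top$. The norm of a signed sum of at most $b$ records has second moment at most $b$ and fourth moment at most $3b^2$. By Cauchy--Schwarz, the variance of the estimate is at most
\[
\E\|u\|^2\|u_t'\|^2\le3b^2+6bd\sigma^2(1+\Lambda_b^2)+36d^2\sigma^4\Lambda_b^2=O\big(d^2\sigma^4\ln^2(2b)\big).
\]
Since $b\le n$, we conclude that $\OPT(E_1)=O(n(F_1+F_2))$. \qed

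\subsection{Tools for the lower bounds}

From now on, $C_1$ has unit columns and $(U,\widetilde S)$ is a free mechanism with finite error. Its law on input $X$ is $P_X$, and $a_i$ is the $i$th column of $A_2$. For a fixed or random stream, define the $n\times n$ matrix
\[
\Sigma_{tt'}=\E\langle\widetilde S_t-S_t,\ \widetilde S_{t'}-S_{t'}\rangle .
\]
The error is at least $\tr\Sigma$. For $w\in\R^n$ we have
\[
w^\top\Sigma w=\E\|R_w\|_\Fr^2,\qquad\text{where }R_w=\sum_tw_t(\widetilde S_t-S_t).
\]

\begin{lemma}[\cite{enu,nt}]\label{lem:gram}
If $v>0$ and $\Sigma\succeq v\,aa^\top$ for every column $a$ of a matrix $A$, then $\tr\Sigma\ge v\,\gamma(A)^2$.
\end{lemma}

\begin{proof}
Let $B=(\Sigma/v)^{1/2}$, with pseudoinverse $B^+$. Since $aa^\top\preceq B^2$, each column $a$ lies in the range of $B$ and satisfies $\|B^+a\|\le1$. Use the factorization $A=B(B^+A)$.
\end{proof}

Let $\mathcal M$ be the set of streams of unit vectors. It is a product of spheres, and its tangent vectors at $X$ are the $h\in\R^{n\times d}$ with rows $h_i\perp x_i$. The next lemma says that a free mechanism can at most double the Fisher information that $U$ carries about the direction of a record.

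\begin{lemma}[Information in a free mechanism]\label{lem:info}
For almost every $X\in\mathcal M$ there is a linear map $h\mapsto\ell_h\in L^2(P_X)$ on tangent vectors with the following properties.
\begin{enumerate}
\item[(a)] If $T$ is a real function of the output with $\sup_X\E_XT^2<\infty$, then $\E_XT$ is Lipschitz on $\mathcal M$, and $\partial_h\E_XT=\E_X[T\ell_h]$. In particular, $\E_X\ell_h=0$.
\item[(b)] There are random vectors $\psi_i\perp x_i$ with $\E_X\langle\psi_i,v\rangle^2\le\|v\|^2/\sigma^2$ for all $v$, such that
\[
\E_X\ell_h^2=\|C_1h\|_\Fr^2/\sigma^2+\E_X\Big(\sum_i\langle\psi_i,h_i\rangle\Big)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all rows but one. When the remaining row is the unit vector $x$, let $P_x$ be the law of the output and $Q_x(\cdot\mid U)$ the conditional law of $\widetilde S$. By the chain rule,
\[
\KL(P_x\|P_y)=\frac{\|x-y\|^2}{2\sigma^2}+K(x,y),\qquad K(x,y)=\E_x\,\KL\big(Q_x(\cdot\mid U)\,\|\,Q_y(\cdot\mid U)\big).
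\]
The left side is at most $\rho=4/(2\sigma^2)$. By the parallelogram law, $K(x,y)\le\|x+y\|^2/(2\sigma^2)$. In particular $K(y,-y)=0$. As $U$ has a positive density, $Q_y(\cdot\mid u)=Q_{-y}(\cdot\mid u)$ for Lebesgue-almost every $u$. It follows that $K(x,y)=K(x,-y)\le\|x-y\|^2/(2\sigma^2)$, and so
\begin{equation}\label{eq:kl}
\KL(P_x\|P_y)\le\|x-y\|^2/\sigma^2 .
\end{equation}

By zCDP, all laws $P_X$ are mutually absolutely continuous. Let $f_X$ be their densities with respect to one of them. Since $\|\sqrt f-\sqrt{f'}\|_{L^2}^2\le\KL(f\|f')$, changing one row at a time and using~\eqref{eq:kl} shows that $X\mapsto\sqrt{f_X}\in L^2$ is Lipschitz on $\mathcal M$. A Lipschitz map from an open subset of Euclidean space to a Hilbert space is differentiable almost everywhere (Rademacher's theorem; see~\cite{bl}). At a point of differentiability, set $\ell_h=2(\partial_h\sqrt{f_X})/\sqrt{f_X}$.

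For (a), write
\[
\E_{X'}T-\E_XT=\big\langle T\sqrt{f_{X'}}+T\sqrt{f_X},\ \sqrt{f_{X'}}-\sqrt{f_X}\big\rangle .
\]
The first argument is bounded in $L^2$, which gives the Lipschitz property. As $X'\to X$ it converges weakly to $2T\sqrt{f_X}$, as one checks on the dense set of functions supported where $T$ is bounded. This gives the derivative.

For (b), first let $h$ have a single nonzero row. Move that row along a curve $X_s$ with velocity $h$, and let $r_s=f_{X_s}/f_X$. Then $\KL(P_X\|P_{X_s})=\E_X[r_s-1-\ln r_s]$. The integrand is nonnegative, and after division by $s^2$ it tends to $\ell_h^2/2$ in probability. Fatou's lemma and~\eqref{eq:kl} give
\begin{equation}\label{eq:fisher}
\E_X\ell_h^2\le2\|h\|_\Fr^2/\sigma^2\qquad\text{if $h$ has one nonzero row.}
\end{equation}
For any $h$, applying (a) to bounded functions of $U$ shows that $\E_X[\ell_h\mid U]=\langle C_1h,U-C_1X\rangle/\sigma^2$. This has second moment $\|C_1h\|_\Fr^2/\sigma^2$. The remainder $\ell_h-\E_X[\ell_h\mid U]$ is linear in $h$, so it equals $\sum_i\langle\psi_i,h_i\rangle$ for some $\psi_i\perp x_i$. The identity in (b) is Pythagoras' theorem. Comparing it with~\eqref{eq:fisher} gives the bound on $\psi_i$.
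\end{proof}

The next three lemmas are proved in Appendix~\ref{app:tech}. In the first two, $X$ is uniform on $\mathcal M$.

\begin{lemma}[Blocks of records]\label{lem:block}
There are numbers $\beta_k$, depending only on $k$ and $d$, with $\beta_1=\frac12$, $\beta_k\le\frac92$ for $k\le d$, and $\beta_k/k\to1/(d+2)$ as $k\to\infty$, such that the following holds. If $\bar a$ is the average of the columns $a_i$ over a set of $k$ indices, then
\[
\Sigma\succeq\frac{(d-1)k\sigma^2}{\beta_k+\frac12+d\sigma^2}\ \bar a\bar a^\top .
\]
For an unbiased mechanism, the term $d\sigma^2$ in the denominator can be omitted.
\end{lemma}

\begin{lemma}[Single records]\label{lem:level}
For an unbiased mechanism and every $i$, we have $\Sigma\succeq\frac1{864}(d-1)^2\min(\sigma^2,\sigma^4)\,a_ia_i^\top$. Hence, by Lemma~\ref{lem:gram},
\[
\OPT(A_2)\ge\tfrac1{864}(d-1)^2\min(\sigma^2,\sigma^4)\,\gamma(A_2)^2 .
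\]
\end{lemma}

\begin{lemma}[Averaged prefix sums]\label{lem:prefix}
Let $k\le n$ and $m=\lfloor n/k\rfloor$. Let the $j$th column of $\bar A\in\R^{n\times m}$ be the average of columns $(j-1)k+1,\dots,jk$ of $E_1$. Then $\gamma(\bar A)^2\ge km\max(1,\ln m-1)^2/\pi^2$.
\end{lemma}

\subsection{Lower bounds in Theorem~\ref{thm:rate} and Theorem~\ref{thm:constant}(b)}

Take $k=\min(n,d)$, so that $km\ge n/2$ and $\beta_k+\frac12\le5$. Lemmas~\ref{lem:gram}, \ref{lem:block} and~\ref{lem:prefix} give
\[
\OPT(E_1)\ge\frac{(d-1)k\sigma^2}{5}\cdot\frac{n\max(1,\ln m-1)^2}{2\pi^2}=\Omega(nF_1).
\]
Lemma~\ref{lem:level}, together with Lemma~\ref{lem:prefix} for $k=1$, gives $\OPT(E_1)=\Omega(nF_2)$. This completes the proof of Theorem~\ref{thm:rate}.

For possibly biased mechanisms and fixed $k$, the same three lemmas give
\[
\liminf_{n\to\infty}\frac{\pi^2\,\OPT_{\rm all}(E_1)}{\sigma^2n\ln^2n}\ge\frac{(d-1)k}{\beta_k+\frac12+d\sigma^2}.
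\]
The right side tends to $(d-1)(d+2)$ as $k\to\infty$, which proves Theorem~\ref{thm:constant}(b). \qed

\subsection{Lower bound in Theorem~\ref{thm:constant}(a)}

We need a version of the Hammersley--Chapman--Robbins bound in which the second moment is taken at a third input. It is also proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:hcr}
There is a universal function $\eta=\eta(\rho)>0$, tending to $0$ as $\rho\to0$, with the following property. If $\rho\le1$ and every ordered pair among the densities $f_0,f_1,f_2$ satisfies~\eqref{eq:zcdp}, then $(\E_1T-\E_2T)^2\le2\rho(1+\eta)\,\E_0T^2$ whenever $\E_0T^2<\infty$.
\end{lemma}

Let the mechanism be unbiased, let $\sigma$ be large, and compute $\Sigma$ at $X=0$. Fix $i$ and $w$ with $\langle w,a_i\rangle=1$. By Lemma~\ref{lem:gram}, it suffices to show that $w^\top\Sigma w\ge(1-O(\sqrt\eta))\kappa_d\sigma^2$.

Write $\E_x$ for expectation on the stream with $x_i=x$ and all other rows zero. Any two such streams are neighbors. On them, $g=U^\top C_1e_i$ has law $\mathcal N(x,\sigma^2I)$, and $\Phi=\sum_tw_t\widetilde S_t$ has mean $xx^\top$. Define $\lambda$ and $\theta$ by
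\[
\E_0\|\Phi^\circ\|_\Fr^2=p\sigma^2/\lambda,\qquad \E_0(\tr\Phi)^2=d\sigma^2/\theta .
\]
Both expectations are positive by Lemma~\ref{lem:hcr}, and
\begin{equation}\label{eq:lamtheta}
w^\top\Sigma w=\E_0\|\Phi\|_\Fr^2\ge\sigma^2(p/\lambda+1/\theta).
\end{equation}
For $x,y$ in the unit ball, $\Delta=xx^\top-yy^\top$ and an orthogonal matrix $O$, put
\[
T_O=\langle g,O(x-y)\rangle+\lambda\langle\Phi^\circ,O\Delta^\circ O^\top\rangle+\frac\theta d\tr\Phi\,\tr\Delta .
\]
For every $O$,
\[
\E_{Ox}T_O-\E_{Oy}T_O=\Xi:=\|x-y\|^2+\lambda\|\Delta^\circ\|_\Fr^2+\frac\theta d(\tr\Delta)^2 .
\]
Now average $\E_0T_O^2$ over Haar-distributed $O$. The cross terms involving $g$ vanish by the symmetry $O\mapsto-O$. The remaining cross term vanishes because $O\Delta^\circ O^\top$ has mean zero. Since $\Sym$ is irreducible under conjugation, $\langle M,O\Delta^\circ O^\top\rangle^2$ has mean $\|M\|_\Fr^2\|\Delta^\circ\|_\Fr^2/p$ for $M\in\Sym$. The average is therefore $\sigma^2\Xi$. Lemma~\ref{lem:hcr} gives $\Xi^2\le2\rho(1+\eta)\sigma^2\Xi$, that is,
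\[
\Xi\le4(1+\eta)\qquad\text{for all }x,y .
\]

We use this twice. Unit vectors with $\langle x,y\rangle=-c$ give $2+2c+2\lambda(1-c^2)\le4+4\eta$. For $c=1-\sqrt\eta$, this reads
\[
\lambda\le\frac{1+2\sqrt\eta}{2-\sqrt\eta}.
\]
A unit vector $x$ and $y=-\tau x$ give $(1+\tau)^2+\frac{(d-1)\lambda+\theta}{d}(1-\tau^2)^2\le4+4\eta$. For $\tau=\sqrt5-2$, where~\eqref{eq:nu} is an equality, this implies
\[
(d-1)\lambda+\theta\le d(\nu+5\eta).
\]
After dividing $\lambda$ and $\theta$ by a common factor $1+O(\sqrt\eta)$, with a universal constant, we thus have $\lambda\le\frac12$ and $\theta\le d\nu-(d-1)\lambda$. On $(0,\frac12]$, the function
\[
\lambda\mapsto\frac p\lambda+\frac1{d\nu-(d-1)\lambda}
\]
has derivative at most $-4p+(d-1)<0$. Its minimum is $2p+1/\theta_d=\kappa_d$, and~\eqref{eq:lamtheta} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:pp}}\label{app:pp}

(a) Apply Lemma~\ref{lem:signs} with $C=0$ and $\Gamma=C_1\diag(\xi)$ for independent signs $\xi_t$. This releases a second run of~\eqref{eq:first} on the stream $(\xi_tx_t)_t$, which has the same second moments as $X$. Apply PP to both runs. Given $\xi$, the two estimates are independent and unbiased, and each has error at most $\mathcal E_{\rm PP}$. Their average has error at most $\mathcal E_{\rm PP}/2$.

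(b) Assume $n<d$. Let $X$ tend to $(e_1,\dots,e_n)$ through points where Lemma~\ref{lem:info} applies. For $i\le n<j$, let the only nonzero row of $h$ be $h_i=(I-x_ix_i^\top)e_j$. Let $T$ be entry $(i,j)$ or entry $(j,i)$ of $\widetilde S_t$. Then $\|h\|_\Fr\to1$ and $\partial_h\E_XT\to[A_2]_{ti}$. By Lemma~\ref{lem:info}(a), Cauchy--Schwarz and~\eqref{eq:fisher}, $\liminf\operatorname{Var}_XT\ge\sigma^2[A_2]_{ti}^2/2$. Summing over these entries and over $t$ gives the bound. For $C_1=I$, we have $\mathcal E_{\rm PP}=(d+1)(2+d\sigma^2)\sigma^2\|A_2\|_\Fr^2$, so the second claim follows with (a).

(c) Lemma~\ref{lem:prefix} gives $\gamma(E_1)^2\ge n/\pi^2$, so both versions of JME have error $\Omega(nd^2\sigma^2)=\Omega(nd^{3/2})$. In~\eqref{eq:pp}, the matrices $E_1^\top E_1$ and $Q\circ Q$ have nonnegative entries, and $Q_{ii}\ge\|C_1e_i\|^{-2}\ge1$. Hence $\mathcal E_{\rm PP}\ge d^2\sigma^4\|E_1\|_\Fr^2\ge nd^{3/2}/2$. The bound for SJME follows from Theorem~\ref{thm:rate}. \qed

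\section{Technical Proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For a unit vector $x$, define $L_x:\Sym\to x^\perp$ by $L_xM=(I-xx^\top)Mx$. Its adjoint is $L_x^*v=(vx^\top+xv^\top)/2$, so $L_xL_x^*$ is half the identity on $x^\perp$. For an orthonormal basis $M_1,\dots,M_p$ of $\Sym$, this gives
\begin{equation}\label{eq:trace}
\sum_j\|L_xM_j\|^2=(d-1)/2 .
\end{equation}
Set $\beta_k=\E\|\sum_{i\le k}L_{x_i}^*L_{x_i}\|_\op$, for independent uniform unit vectors $x_i$. Then $\beta_1=\frac12$. By irreducibility and~\eqref{eq:trace}, $\E L_x^*L_x$ is the identity times $\frac{d-1}{2p}=\frac1{d+2}$. The law of large numbers gives $\beta_k/k\to1/(d+2)$.

Next, $\|L_xM\|\le\|Mx\|$ implies $\beta_k\le\E\|\sum_{i\le k}x_ix_i^\top\|_\op$. Write $x_i=g_i/\|g_i\|$, where $g_i$ are the rows of a standard Gaussian $k\times d$ matrix $Z$. Since $\E[g_ig_i^\top\mid x_i]=d\,x_ix_i^\top$, Jensen's inequality gives $\beta_k\le\E\|Z\|_\op^2/d$. The norm $\|Z\|_\op$ has mean at most $\sqrt k+\sqrt d$~\cite{ds}, and variance at most $1$ by the Gaussian Poincar\'e inequality. So $\beta_k\le4+1/d\le\frac92$ for $k\le d$.

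Let $J$ be the set of $k$ indices, and fix $w$. Let $h^j$ be the vector field on $\mathcal M$ with rows $L_{x_i}M_j$ for $i\in J$ and zero elsewhere. Put
\[
R_j=\langle R_w,M_j\rangle,\qquad s_j(X)=\sum_tw_t\langle S_t,M_j\rangle=\sum_i\langle w,a_i\rangle\,x_i^\top M_jx_i .
\]
For $M\in\Sym$, the function $x^\top Mx$ has spherical gradient $2L_xM$ and spherical Laplacian $-2d\,x^\top Mx$. With~\eqref{eq:trace}, this gives
\[
\sum_j\partial_{h^j}s_j=(d-1)k\langle w,\bar a\rangle,\qquad \dv h^j=-d\sum_{i\in J}x_i^\top M_jx_i .
\]
By Lemma~\ref{lem:info}(a), the bias $\E_XR_j$ is Lipschitz, and almost everywhere
\[
\partial_{h^j}\E_XR_j=\E_X[R_j\ell_{h^j}]-\partial_{h^j}s_j .
\]
Integrating by parts on $\mathcal M$ and summing over $j$, we obtain
\begin{equation}\label{eq:vt}
(d-1)k\langle w,\bar a\rangle=\sum_j\E\big[R_j(\ell_{h^j}+\dv h^j)\big].
\end{equation}
For an unbiased mechanism $\E_XR_j=0$, so the divergence can be dropped from~\eqref{eq:vt}.

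By Lemma~\ref{lem:info}(b) and $\E_X\ell_h=0$, the sum $\sum_j\E(\ell_{h^j}+\dv h^j)^2$ has three parts. First, the rows of $h^j$ are independent and odd in $x_i$, hence centered. As $C_1$ has unit columns,
\[
\sum_j\E\|C_1h^j\|_\Fr^2/\sigma^2=k(d-1)/(2\sigma^2).
\]
Second, since $\E_X\|\psi_i\|^2\le(d-1)/\sigma^2$,
\[
\sum_j\E\Big(\sum_{i\in J}\langle\psi_i,L_{x_i}M_j\rangle\Big)^2
=\E\Big\|\sum_{i\in J}L_{x_i}^*\psi_i\Big\|_\Fr^2
\le\E\Big[\Big\|\sum_{i\in J}L_{x_i}^*L_{x_i}\Big\|_\op\sum_{i\in J}\|\psi_i\|^2\Big]
\le\frac{\beta_k\,k(d-1)}{\sigma^2}.
\]
Third, the variables $x_i^\top M_jx_i$ are centered and independent over $i$, and $\sum_j(x^\top M_jx)^2=\|(xx^\top)^\circ\|_\Fr^2=1-1/d$. Hence $\sum_j\E(\dv h^j)^2=kd(d-1)$. Cauchy--Schwarz in~\eqref{eq:vt} now gives
\[
(d-1)^2k^2\langle w,\bar a\rangle^2\le w^\top\Sigma w\cdot\frac{k(d-1)}{\sigma^2}\Big(\beta_k+\frac12+d\sigma^2\Big),
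\]
without the last term in the unbiased case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Fix $w$ with $\langle w,a_i\rangle=1$, and condition on all rows except $x=x_i$. Then $\Phi=(R_w+xx^\top)^\circ$ is a function of the output $\omega$ alone, and $\E[\Phi\mid x]=(xx^\top)^\circ$. Let $M=\E[(xx^\top)^\circ\mid\omega]$. We have
\begin{equation}\label{eq:corr}
1-1/d=\E\langle\Phi,(xx^\top)^\circ\rangle=\E\langle\Phi,M\rangle\le\big(\E\|\Phi\|_\Fr^2\ \E\|M\|_\Fr^2\big)^{1/2}.
\end{equation}
Let $K=K(\omega)$ be the KL divergence of the posterior of $x$ from the uniform prior. We bound $M$ in terms of $K$, and then $K$ in terms of $\rho$.

Let $M'\in\Sym$ have unit Frobenius norm and eigenvalues $\mu_j$, and let $0<\lambda<\frac12$. For a standard Gaussian $g$, Jensen's inequality applied to $\|g\|^2$ and the usual chi-square estimate~\cite{lm} give
\[
\ln\E e^{\lambda d\,x^\top M'x}\le\ln\E e^{\lambda g^\top M'g}=\sum_j\Big(-\tfrac12\ln(1-2\lambda\mu_j)-\lambda\mu_j\Big)\le\frac{\lambda^2}{1-2\lambda}.
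\]
Apply the Donsker--Varadhan inequality $\E_P\varphi\le\KL(P\|P')+\ln\E_{P'}e^\varphi$ to the posterior and the prior, with $M'=M/\|M\|_\Fr$. It gives $\lambda d\|M\|_\Fr\le K+\lambda^2/(1-2\lambda)$. Optimizing over $\lambda$,
\begin{equation}\label{eq:level}
d\|M\|_\Fr\le2\sqrt K+2K .
\end{equation}

Let $f_x$ be the output density and $\bar f=\E_yf_y$, for an independent uniform $y$. Then $K=\E[\ln(f_x/\bar f)\mid\omega]$. Two uses of Jensen's inequality and~\eqref{eq:zcdp} show that, for all $\lambda>0$,
\[
\E e^{\lambda K}\le\E_x\int f_x^{1+\lambda}\bar f^{-\lambda}\le\E_{x,y}\int f_x^{1+\lambda}f_y^{-\lambda}\le e^{\lambda(1+\lambda)\rho}.
\]
Letting $\lambda\to0$ gives $\E K\le\rho$. For $\lambda=1/(\rho+\sqrt\rho)$ the last exponent is at most $1$. Since $K\ge0$, this gives $1+\lambda^2\E K^2/2\le e$, and so $\E K^2\le4(\rho+\sqrt\rho)^2$. By~\eqref{eq:level} and Minkowski's inequality,
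\[
d^2\,\E\|M\|_\Fr^2\le36(\rho+\sqrt\rho)^2\le432/\min(\sigma^2,\sigma^4).
\]

Put $z=(d-1)^2\min(\sigma^2,\sigma^4)$. By~\eqref{eq:corr}, $\E\|\Phi\|_\Fr^2\ge z/432$. Moreover $\E\|R_w^\circ\|_\Fr^2=\E\|\Phi\|_\Fr^2-(1-1/d)$. Averaging over the other rows gives $w^\top\Sigma w\ge z/432-1$, which suffices if $z\ge864$. If $z<864$, then Lemma~\ref{lem:block} with $k=1$ gives $w^\top\Sigma w\ge(d-1)\sigma^2\ge\sqrt z\ge z/864$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Write $t=(i-1)k+r$ with $1\le i\le m$ and $1\le r\le k$. Then $\bar A_{tj}$ equals $1$ for $j<i$, $r/k$ for $j=i$, and $0$ for $j>i$. Put $W_{tj}=1/(i-j+\frac12)$, and $W_{tj}=0$ for $t>km$. The numbers $1/(l+\frac12)$, $l\in\mathbb Z$, are the Fourier coefficients of $\pi\mathrm ie^{-\mathrm i\varphi/2}$ on $(0,2\pi)$, so their Toeplitz matrix has norm $\pi$. Each row is repeated $k$ times in $W$, so $\|W\|_\op\le\pi\sqrt k$. On the other hand,
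\[
\langle\bar A,W\rangle=\sum_{i\le m}\Big(k+1+k\sum_{l=1}^{i-1}\frac1{l+\frac12}\Big)\ge k\sum_{i\le m}\sum_{l=1}^{i}\frac1l\ge km\max(1,\ln m-1).
\]
If $\bar A=BC$ with $\|C\|_{1\to2}\le1$, then $\langle\bar A,W\rangle\le\|B\|_\Fr\|W\|_\op\|C\|_\Fr\le\pi\sqrt{km}\,\|B\|_\Fr$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hcr}]
By Cauchy--Schwarz,
\[
(\E_1T-\E_2T)^2\le\E_0T^2\cdot\E_1\big[(f_2/f_1-1)^2\,f_1/f_0\big].
\]
Let $\Omega=\{f_1/f_0>\exp(\rho^{1/4})\}$. By~\eqref{eq:zcdp} with $\lambda=1$, the complement of $\Omega$ contributes at most $\exp(\rho^{1/4})(e^{2\rho}-1)=(1+o(1))2\rho$ to the last expectation. Markov's inequality and~\eqref{eq:zcdp} with $\lambda=\rho^{-1/2}$ give $\Pr_1(\Omega)\le\exp(2-\rho^{-1/4})$. By H\"older's inequality, $\Omega$ contributes at most
\[
\big(\E_1(f_2/f_1-1)^8\big)^{1/4}\,\big(\E_1(f_1/f_0)^4\big)^{1/4}\,{\Pr}_1(\Omega)^{1/2}.
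\]
For $\rho\le1$, the first two factors are bounded by universal constants, again by~\eqref{eq:zcdp}. This contribution is therefore $o(\rho)$.
\end{proof}

\end{document}
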